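# On the Best Possible Tail Bound for Vector-Valued Lipschitz Functions under a Transportation Cost Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ satisfy the $L^1$ transportation cost inequality with constant one, and let $f$ be a $1$-Lipschitz map into Euclidean $\mathbb R^k$. We determine the largest possible value of $P(\|f(X)-E[f(X)]\|_2\ge t)$ up to universal constant factors, for all $k$ and $t$. It has order $P_k(t)\sqrt{\log(e/P_k(t))}$, where $P_k$ is the tail of the norm of a standard Gaussian vector. The lower bound comes from explicit rotation-invariant measures that charge a sphere. They show that, for large $k$, the prefactor in the bound $2^{k/2}e^{-t^2/4}$ of Katselis, Xie, Beck and Srikant cannot be lowered to $0.49\cdot2^{k/2}$. Under a logarithmic Sobolev inequality with constant one, the square-root factor disappears.

## 1. Introduction

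A confidence ball for a vector-valued estimator $f(X)$ requires a bound on the distance between $f(X)$ and its mean. The transportation method of Marton (1986, 1996) gives such bounds without independence. By Bobkov and Götze (1999), the law $\nu$ of $X$ satisfies $W_1(\mu,\nu)\le\sqrt{2\sigma^2D(\mu\|\nu)}$ for all $\mu$ exactly when all real $1$-Lipschitz functions of $X$ are $\sigma^2$-sub-Gaussian. Under this hypothesis, Katselis et al. (2021) showed that a Lipschitz map $f$ into Euclidean $\mathbb R^k$ satisfies
$$
P\big(\|f(X)-E[f(X)]\|_2\ge t\sigma\|f\|_{\rm Lip}\big)\le\min\Big\{\big(1+\tfrac2\varepsilon\big)^ke^{-(1-\varepsilon)^2t^2/2},\ 2^{k/2}e^{-t^2/4}\Big\}\tag{1}
$$
for all $t>0$ and $\varepsilon\in(0,1]$. We ask for the smallest function of $k$ and $t$ that can stand on the right-hand side.

The natural benchmark is the standard Gaussian vector. Ledoux and Oleszkiewicz (2007) bounded the left-hand side of (1) by a multiple of its tail at $t/C$; see also Funano (2009). They also discuss sharper comparisons of Pinelis for Gaussian $X$. The comparison theorem of van Handel (2025) gives convex domination by a constant multiple of a Gaussian vector. A rescaling by a constant, however, changes the exponent in the tail. The exponent is preserved by the Gaussian averaging of Hsu et al. (2012), which underlies the second bound in (1), and by the spherical averaging of Liu et al. (2025). These methods leave an unbounded gap to the Gaussian tail, similar to the missing factor of Talagrand (1995). At $t=\sqrt{2k}$ the gap has order $\sqrt k$.

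We close this gap from below, by showing that the Gaussian vector is not the worst case. On the line, two-point laws nearly attain Chernoff's bound (Kearns and Saul, 1998). Their obvious analogue, with mass $p$ on the sphere of radius $t$ and the rest at the origin, is of no use here: the transportation inequality forces $p\le e^{-(1-p)^2t^2/2}$, with no gain from the dimension. We instead place the remaining mass near radius $\sqrt k$. The main work is to verify the inequality for this measure with no loss in its constant.

We also prove that a logarithmic Sobolev inequality restores the Gaussian order of the tail, uniformly in $k$. Our lower bounds concern the general hypothesis of (1). For particular models, such as bounded-difference functions of independent variables, martingale methods give dimension-free bounds (Pinelis, 1994).

## 2. Preliminaries and Main Result

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Let $G=R\Theta$ be a standard Gaussian vector in $\mathbb R^k$, where $R=|G|$ and $\Theta$ is uniform on $\mathbb S^{k-1}$ and independent of $R$. The tail and density of $R$ are
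$$
P_k(t)=P(R\ge t),\qquad g_k(t)=\frac{t^{k-1}e^{-t^2/2}}{2^{k/2-1}\Gamma(k/2)}.
$$
Stirling's formula gives $g_k(\sqrt k)\to\pi^{-1/2}$, $\sup_tg_k(t)\asymp1$, and
$$
g_k(t)\asymp (t/\sqrt k)^{k-1}e^{(k-t^2)/2}.\tag{2}
$$
For $r\ge\sqrt k$, the quantity $-(\log g_k)'(r)=(r^2-k+1)/r$ lies between $r-\sqrt k$ and $2(r-\sqrt k)+1$. Integrating, we obtain for $s=t-\sqrt k\ge0$
$$
P_k(t)\asymp\frac{g_k(t)}{1+s},\qquad \log\frac e{P_k(t)}\asymp(1+s)^2.\tag{3}
$$

Let $W_p$ denote the $L^p$ Wasserstein distance and $D$ the relative entropy. A probability measure $\nu$ with finite first moment on a Polish metric space satisfies $\mathrm T_1$ if $W_1(\mu,\nu)\le\sqrt{2D(\mu\|\nu)}$ for all $\mu$. By the theorem of Bobkov and Götze, this is equivalent to
$$
E_\nu\big[e^{\lambda(h-E_\nu h)}\big]\le e^{\lambda^2/2}\quad\text{for all real $1$-Lipschitz $h$ and all $\lambda>0$}.\tag{4}
$$
The measure satisfies a logarithmic Sobolev inequality with constant $K$ if
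$$
\mathrm{Ent}(e^u):=E[ue^u]-E[e^u]\log E[e^u]\le\tfrac K2E\big[|\nabla u|^2e^u\big]
$$
for every Lipschitz $u$ that is bounded above. Here $|\nabla u|$ is the local Lipschitz constant.

We use the following facts. Those without a separate citation are standard; see Bakry et al. (2014).

* *Gibbs principle.* We have $\log E_\nu[e^u]=\max_\mu\{E_\mu u-D(\mu\|\nu)\}$, with the maximum at $d\mu\propto e^ud\nu$. Consequently $E[ve^u]\le\mathrm{Ent}(e^u)+E[e^u]\log E[e^v]$.
* *Herbst identity.* If $\psi(\lambda)=E[e^{\lambda F}]$, then $\lambda^{-1}\log\psi(\lambda)$ tends to $E[F]$ as $\lambda\downarrow0$ and has derivative $\mathrm{Ent}(e^{\lambda F})/(\lambda^2\psi(\lambda))$.
* *Gaussian measure.* The law $\gamma$ of $G$ satisfies $W_2(\mu,\gamma)^2\le2D(\mu\|\gamma)$ (Talagrand, 1996), and hence $\mathrm T_1$. It has logarithmic Sobolev constant $1$, and $1$-Lipschitz functions of $G$ have variance at most $1$.
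* *Uniform measure.* For $k\ge3$, the law $\mathsf u$ of $\Theta$ satisfies a logarithmic Sobolev inequality with constant $1/(k-2)$. It also satisfies the dimensional Talagrand inequality of Erbar et al. (2015), with curvature $k-2$ and dimension $k-1$. Namely, for the geodesic distance,
$$
D(\mu\|\mathsf u)\ge-(k-1)\log\cos\Big(\sqrt{\tfrac{k-2}{k-1}}\,W_2(\mu,\mathsf u)\Big)\ge\tfrac{k-2}2W_2(\mu,\mathsf u)^2,\tag{5}
$$
and the argument of the cosine is at most $\pi/2$.

Define
$$
Q_k(t)=\sup P\big(|f(X)-E[f(X)]|\ge t\big),
$$
where the law of $X$ satisfies $\mathrm T_1$ on some Polish metric space and $f$ is a $1$-Lipschitz map into Euclidean $\mathbb R^k$. By rescaling, $Q_k(t)$ is the best possible right-hand side in (1).

**Theorem 1.**

*(a) For all $k\ge1$ and $t>0$,*
$$
Q_k(t)\asymp P_k(t)\sqrt{\log\big(e/P_k(t)\big)}.
$$
*In particular, $Q_k(t)\asymp g_k(t)$ for $t\ge\sqrt k$.*

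*(b) As $t\to\infty$, uniformly in $1\le k\le t^2/2$,*
$$
Q_k(t)\ge(1-o(1))\sqrt{\frac{2\pi}{e\,(1+k/t^2)}}\;g_k(t).
$$

*(c) For every fixed $k$, $\ \lim_{t\to\infty}Q_k(t)/g_k(t)=\sqrt{2\pi}$.*

*All the lower bounds hold with $f$ the identity map and $X$ rotation-invariant in Euclidean $\mathbb R^k$.*

Thus, beyond $\sqrt k$, the worst-case tail has the order of the Gaussian radial density.

## 3. Proof of Theorem 1 and Additional Results

Since $\gamma$ satisfies $\mathrm T_1$, we have $P_k\le Q_k\le1$. For $t\le\sqrt k$, both sides in (a) therefore have order one. By (3), part (a) reduces to $Q_k(t)\asymp g_k(t)$ for $t=\sqrt k+s$ with $s\ge0$.

**Proof of the upper bounds in (a) and (c).** Let $S$ be chi-squared with $k-1$ degrees of freedom, with $S=0$ if $k=1$, and put $Y=\sqrt{(t^2-S)_+}$. For measurable $q\ge0$,
$$
E\big[q(t\Theta_1)e^{t^2\Theta_1^2/2};\ \Theta_1>0\big]=\frac1{\sqrt{2\pi}\,g_k(t)}\,E\Big[\frac tY\,q(Y);\ Y>0\Big].\tag{6}
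$$
For $k=1$, both sides equal $q(t)e^{t^2/2}/2$. For $k\ge2$, the density of $\Theta_1$ is $\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}(1-u^2)^{(k-3)/2}$, and (6) follows by the substitution $S=t^2(1-u^2)$.

Let $Z=f(X)-E[f(X)]$ be independent of $\Theta$. Averaging (4) over directions, as in Liu et al. (2025), gives $E[e^{\lambda\langle\Theta,Z\rangle}]\le e^{\lambda^2/2}$. The function $r\mapsto E[e^{\lambda r\Theta_1}]$ increases on $[0,\infty)$. Markov's inequality and (6) yield
$$
Q_k(t)\le\frac{\sqrt{2\pi}\,g_k(t)}{M(\lambda)},\qquad M(\lambda)=E\Big[\frac tYe^{-(\lambda-Y)^2/2};\ Y>0\Big].
$$
For fixed $k$, Fatou's lemma gives $\liminf_{t\to\infty}M(t)\ge1$. This is the upper bound in (c).

For (a) we may assume $s>2$, since otherwise $g_k(t)\ge c$. By Chebyshev's inequality, $|S-(k-1)|\le2\sqrt k$ with probability at least $1/2$. On this event, $Y$ lies in an interval $[y_1,y_2]\subset(0,t]$ with $y_2^2-y_1^2\le4\sqrt k$. Keeping only $\lambda\in[Y,Y+1]$ in the first integral below, we get
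$$
\int_{y_1}^{y_2+1}\lambda M(\lambda)\,d\lambda\ge\frac t{2\sqrt e},\qquad\int_{y_1}^{y_2+1}\lambda\,d\lambda\le2\sqrt k+t+\tfrac12\le\tfrac72t.
$$
Hence $\sup_\lambda M(\lambda)\ge1/(7\sqrt e)$, and $Q_k(t)\le Cg_k(t)$. $\square$

The first construction adds a sphere to a slightly contracted Gaussian measure. It requires a bound for exponential moments on a sphere in terms of Gaussian means. Put
$$
J_k(\tau)=\int_{-\tau}^\tau(1-z^2/\tau^2)^{(k-1)/2}e^{-z^2/2}dz.
$$
Pairing $z$ with $-z$ and using the arithmetic–geometric mean inequality, we have for all $u\in\mathbb R$
$$
E\big[e^{u(R-\tau)}\big]\ge\int_{-\tau}^\tau\sqrt{g_k(\tau+z)g_k(\tau-z)}\,dz=g_k(\tau)J_k(\tau).\tag{7}
$$

**Lemma 1.** *Let $w$ be continuous on $\mathbb S^{k-1}$, and let $w^*(x)=\max_\theta\{w(\theta)+\langle\theta,x\rangle\}$. For every $\tau>0$,*
$$
g_k(\tau)J_k(\tau)\,E\big[e^{\tau w(\Theta)}\big]\le\exp\Big(\tau E[w^*(G)]-\frac{\tau^2+k-1}2\Big).
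$$

**Proof.** Adding a constant to $w$, we may assume $E[w^*(G)]=\tau$. Since $w^*$ is $1$-Lipschitz, $E[w^*(G)^2]\le\tau^2+1$. For $r\ge0$ we have $rw(\theta)+\langle r\theta,x\rangle\le rw^*(x)\le\frac12(r^2+w^*(x)^2)$, that is,
$$
rw(\theta)\le\tfrac12|r\theta-x|^2+\tfrac12\big(w^*(x)^2-|x|^2\big).
$$
Let $\mu$ be the tilt of $\gamma$ by $e^{rw(\theta)}$, and integrate this inequality against an optimal coupling of $\mu$ and $\gamma$. The Gibbs principle and Talagrand's inequality give
$$
\log E\big[e^{Rw(\Theta)}\big]\le\tfrac12(\tau^2+1-k).
$$
It remains to apply (7) conditionally on $\Theta$, with $u=w(\Theta)$. $\square$

For $t>1$, set $\alpha=\sqrt{1-t^{-3/2}}$ and
$$
\Lambda=\sup e^{-\lambda^2/2}E\big[e^{\lambda h(t\Theta)}\big],
$$
where the supremum is over $\lambda>0$ and $1$-Lipschitz $h:\mathbb R^k\to\mathbb R$ with $E[h(\alpha G)]=0$.

**Lemma 2.** *For each $\eta\in(0,1)$ there is $t_\eta$ such that the following holds for $t\ge t_\eta$ and $k\le t^2/2$. If $0\le p\le\sqrt{2\pi}\,g_k(t)$ and $p\Lambda\le1-\eta$, then*
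$$
\nu=(1-p)\,\mathrm{Law}(\alpha G)+p\,\mathrm{Law}(t\Theta)
$$
*satisfies $\mathrm T_1$. Consequently $Q_k(t)\ge p$.*

**Proof.** The function $1-x+x\log x$ exceeds $1/7$ on $(0,1/2]$. Taking $x=k/t^2$ in (2) gives $p\le Ce^{-t^2/14}$.

We verify (4). Normalize $h$ by $E[h(\alpha G)]=0$, so that $E[e^{\lambda h(\alpha G)}]\le e^{\alpha^2\lambda^2/2}$. Then $|h(t\theta)|\le t+\sqrt k\le2t$, and $m=E_\nu h$ satisfies $|m|\le2pt$.

*Case $\lambda\le t^{7/8}$.* Use $e^x\le1+x+\frac12x^2e^{|x|}$ on the sphere. This gives $E_\nu[e^{\lambda h}]\le A+\lambda m$, where
$$
\log A=\lambda^2\big(\tfrac12\alpha^2+2pt^2e^{2\lambda t}\big).
$$
Since $A+\lambda m\le Ae^{\lambda m/A}$ and $0\le1-1/A\le\log A$,
$$
\log E_\nu\big[e^{\lambda(h-m)}\big]\le(1+2p\lambda t)\log A.
$$
The terms containing $p$ are at most $e^{-t^2/14+O(t^{15/8})}$, whereas $1-\alpha^2=t^{-3/2}$. The right-hand side is therefore at most $\lambda^2/2$ for large $t$.

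*Case $t^{7/8}<\lambda\le8t$.* By the definition of $\Lambda$,
$$
e^{-\lambda^2/2}E_\nu\big[e^{\lambda(h-m)}\big]\le e^{16pt^2}\big(e^{-t^{1/4}/2}+1-\eta\big),
$$
which is at most $1$ for large $t$.

*Case $\lambda>8t$.* For large $t$ we have $2\lambda t\le\alpha^2\lambda^2/2$, so $E_\nu[e^{\lambda h}]\le e^{\alpha^2\lambda^2/2}$. Also $\lambda|m|\le p\lambda^2/4\le(1-\alpha^2)\lambda^2/2$.

Thus (4) holds. Finally, $\nu$ is centered and $\nu(|x|\ge t)\ge p$. $\square$

**Proof of (b).** Put $\tau=\alpha t$. As $t\to\infty$, uniformly in $k\le t^2/2$,
$$
g_k(\tau)=\alpha^{k-1}e^{(t^2-\tau^2)/2}g_k(t),\qquad J_k(\tau)=(1+o(1))\sqrt{\frac{2\pi}{1+k/t^2}}.\tag{8}
$$
The first relation is an identity, and the second follows by dominated convergence.

Take $h$ and $\lambda$ as in the definition of $\Lambda$, and let $w(\theta)=\lambda h(t\theta)/\tau$. The Lipschitz property gives
$$
\lambda h(t\theta)\le\lambda h(\alpha x)+\tfrac12\lambda^2+\tfrac12|t\theta-\alpha x|^2.
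$$
Expanding the square shows that $\tau E[w^*(G)]\le\frac12(\lambda^2+t^2+\alpha^2k)$. By Lemma 1 and (8),
$$
\Lambda\le\frac{\sqrt e\,\alpha^{1-k}e^{k(\alpha^2-1)/2}}{g_k(t)J_k(\tau)}=\frac{(1+o(1))\sqrt e}{g_k(t)J_k(\tau)},
$$
where we used $k(1-\alpha^2)^2\le1/t$. Apply Lemma 2 with $p=(1-2\eta)e^{-1/2}g_k(t)J_k(\tau)$, and then let $\eta\downarrow0$. $\square$

**Proof of the lower bound in (c).** Fix $k$. By Lemma 2, it suffices to show that $\Lambda\le(1+o(1))/(\sqrt{2\pi}\,g_k(t))$. The error terms below depend only on $k$ and $t$.

Given $h$ and $\lambda$, let $\Xi$ have law $\mu\propto e^{\lambda h(t\,\cdot)}\mathsf u$, and write $D=D(\mu\|\mathsf u)$. Let $R'$ be independent of $\Xi$, with the exponentially tilted law of $R$ that has mean $\tau$. By (7), this tilt has relative entropy at most $I=-\log(g_k(\tau)J_k(\tau))$.

Talagrand's inequality couples $R'\Xi$ with $G$ so that $E|R'\Xi-G|^2\le2(D+I)$. With $U=\langle\Xi,G\rangle$ and $N=|G|^2-U^2$, it follows that
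$$
(\tau-E[U])^2+E[N]\le2(D+I).\tag{9}
$$
For every unit vector $\xi$ and every $x\in\mathbb R^k$,
$$
|t\xi-x|\le t-\langle\xi,x\rangle+\frac{|x|^2-\langle\xi,x\rangle^2}{2t}+\frac{8|x|^3}{t^2}.
$$
For $|x|\le t/2$ this follows from $\sqrt{a^2+v}\le a+v/(2a)$ with $a=t-\langle\xi,x\rangle$. Otherwise it follows from the triangle inequality. Hence $\ell=E|t\Xi-\alpha G|$ satisfies
$$
\ell^2\le(t-\alpha E[U])^2+E[N]+o(1)\le t^2-\tau^2+2(D+I)+o(1),
$$
where the last step uses (9). The Gibbs principle and (8) now give
$$
\log E\big[e^{\lambda h(t\Theta)}\big]\le\lambda\ell-D\le\tfrac12\lambda^2+\tfrac12\ell^2-D\le\tfrac12\lambda^2-\log\big(\sqrt{2\pi}\,g_k(t)\big)+o(1).\qquad\square
$$

**Proof of the lower bound in (a).** When $s$ is bounded by a universal constant, the Gaussian measure suffices, by (3). Together with (b), this leaves the range
$$
t^2\le2k,\qquad s\ge1/\delta,
$$
where $\delta\le1/100$ is a small universal constant to be chosen. The constants $C$ below do not depend on $\delta$. Note that $\sqrt k\ge2s\ge200$.

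In this range the outer sphere need not have exponentially small mass in $k$, so the first case of Lemma 2 is unavailable. We instead join the outer sphere to an inner one through a continuum of radii.

*Step 1: the measure.* Let
$$
V(r)=\tfrac12(r^2-k)-k\log(r/\sqrt k),\qquad r_0=\sqrt k-1,\qquad\omega=\sqrt{2V(t)}.
$$
By (2), $g_k(t)\asymp e^{-V(t)}$ in the present range. Let $\zeta$ be a standard normal variable independent of $\Theta$, and define $z$ by $P(\zeta\ge z)=\delta e^{-V(t)}$. Put
$$
\rho=\max\{r_0,\ t-0.95\,(z-\zeta)_+\},\qquad X=\rho\,\Theta.
$$
Then $X$ is centered and $P(|X|\ge t)=\delta e^{-V(t)}$. It remains to prove (4) for its law.

*Step 2: radial estimates.* We have $V(\sqrt k)=V'(\sqrt k)=0$ and $V''\ge3/2$ on $(0,t]$. Hence $V(r)\ge\frac34(r-\sqrt k)^2$ there. On $(\sqrt k,t]$ we also have $(V')^2\ge3V$, so that $(\sqrt{2V})'\ge1.2$. In particular $\omega\ge1.2s$. On $[r_0,\sqrt k]$ we have $V\le2$.

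If $r_0<\rho<t$, then $x=z-\zeta$ satisfies $0<x<(s+1)/0.95\le\omega/1.1$. The preceding estimates give
$$
V(\rho)\le2+\tfrac12(\omega-1.1x)^2\le2+\tfrac12(\omega-x)^2-\frac{\omega x}{220}.
$$
Since $P(\zeta\ge\omega)\le e^{-\omega^2/2}/\omega\le\delta e^{-V(t)}$, we have $0\le z\le\omega$. The normal density $\varphi$ satisfies $\varphi(z)\le(z+1)P(\zeta\ge z)$. Therefore
$$
\varphi(z-x)=\varphi(z)e^{zx-x^2/2}\le2\omega\delta\,e^{-(\omega-x)^2/2}.
$$
Integrating over $x$ and adding the atom at $t$, we obtain
$$
E\big[e^{V(\rho)};\ \rho>r_0\big]\le\delta+2e^2\omega\delta\int_0^\infty e^{-\omega x/220}dx\le C\delta.\tag{10}
$$

Write $\Delta=\rho-r_0$. Since $e^\Delta\le Ce^{V(\rho)}$, (10) shows that, for small $\delta$,
$$
E[\Delta^2]\le C\delta,\qquad E[\Delta]\le\log E[e^\Delta]\le\tfrac13.\tag{11}
$$
Put $\bar\rho=E[\rho]$ and $b=1-k^{-1/2}$. From (11), $\rho\le\sqrt{2k}$ and $\sqrt k\ge200$, we get
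$$
\frac{r_0\bar\rho}{k-2}\le b,\qquad\frac{\rho^2}{k-2}\le b+\frac{3\Delta}{\sqrt k}.\tag{12}
$$

Fix a $1$-Lipschitz $h$ with $E[h(X)]=0$. By mollification, we may assume that $h$ is smooth.

*Step 3: the range $\lambda^2\le\sqrt k/30$.* Regard $H=h(\rho\Theta)$ as a function of $(\zeta,\Theta)$, and set $a=\langle\nabla h(\rho\Theta),\Theta\rangle^2\in[0,1]$. Then
$$
|\partial_\zeta H|^2\le0.95^2a,\qquad|\nabla_\Theta H|^2\le\rho^2(1-a).
$$
Subadditivity of entropy, the two logarithmic Sobolev inequalities and (12) give
$$
\mathrm{Ent}(e^{\lambda H})\le\frac{\lambda^2}2E\Big[\Big(0.95^2a+\frac{\rho^2(1-a)}{k-2}\Big)e^{\lambda H}\Big]\le\frac{\lambda^2}2E\Big[\Big(b-\frac a{20}+\frac{3\Delta}{\sqrt k}\Big)e^{\lambda H}\Big].
$$
To control the last term, condition on $\Theta$. The Gibbs principle, the logarithmic Sobolev inequality in $\zeta$ and (11) give
$$
E_\zeta\big[\Delta e^{\lambda H}\big]\le\mathrm{Ent}_\zeta(e^{\lambda H})+\tfrac13E_\zeta\big[e^{\lambda H}\big]\le E_\zeta\Big[\Big(\frac{\lambda^2a}2+\frac13\Big)e^{\lambda H}\Big].
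$$
Since $3\lambda^2/(2\sqrt k)\le1/20$ and $b+k^{-1/2}=1$, we conclude that $\mathrm{Ent}(e^{\lambda H})\le\frac{\lambda^2}2E[e^{\lambda H}]$ throughout this range. The Herbst identity gives (4).

*Step 4: the range $\lambda^2>\sqrt k/30$.* Fix $r\in[r_0,t]$. Let $\mu\propto e^{\lambda h(r\,\cdot)}\mathsf u$, and write $D=D(\mu\|\mathsf u)$ and $W=W_2(\mu,\mathsf u)$. Take an optimal coupling $(\Xi,\Theta)$ of $\mu$ and $\mathsf u$, independent of $\rho$. Let $d$ be the geodesic distance between $\Xi$ and $\Theta$. By the Gibbs principle and $E[h(\rho\Theta)]=0$,
$$
\log E\big[e^{\lambda h(r\Theta)}\big]\le\lambda\sqrt T-D,\qquad T=E|r\Xi-\rho\Theta|^2=r^2+E[\rho^2]-2r\bar\rho\,E[\cos d].\tag{13}
$$

For $r=r_0$, estimates (5), (11) and (12) give $T\le E[\Delta^2]+r_0\bar\rho W^2\le C\delta+2bD$. Using $\lambda\sqrt T\le b\lambda^2/2+T/(2b)$, we obtain
$$
\log E\big[e^{\lambda h(r_0\Theta)}\big]\le\frac{\lambda^2}2-\frac1{60}+C\delta.\tag{14}
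$$

For general $r$, the convexity of $x\mapsto\cos\sqrt x$ on $[0,\pi^2]$ and the first inequality in (5) give
$$
E[\cos d]\ge\cos W\ge e^{-D/(k-1)}-\frac\pi{k-1}\ge e^{-D/k}-\frac{\pi+1}{k-1}.
$$
We also have $r\bar\rho\le2k$. The inequality $x\ge1+\log x$ gives
$$
r\bar\rho\,e^{-D/k}\ge k+k\log(r\bar\rho/k)-D.
$$
Substituting these bounds into the formula for $T$ yields
$$
\tfrac12T-D\le V(r)+V(\bar\rho)+\tfrac12\mathrm{Var}(\rho)+C\le V(r)+C,
$$
because $\bar\rho\in[r_0,\sqrt k]$. By (13), $E[e^{\lambda h(r\Theta)}]\le Ce^{\lambda^2/2+V(r)}$.

Average this estimate over $\rho>r_0$ using (10), and use (14) on $\{\rho=r_0\}$. The result is
$$
E\big[e^{\lambda h(X)}\big]\le e^{\lambda^2/2}\big(e^{-1/60+C\delta}+C\delta\big)\le e^{\lambda^2/2},
$$
provided $\delta$ is small enough. This completes the proof of Theorem 1. $\square$

The upper bounds in Theorem 1 used only linear functions of $f(X)$. A logarithmic Sobolev inequality can also exploit a function whose gradient is smaller outside a ball. Together with (6), this removes the extra factor.

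**Proposition 1.** *Suppose that the law of $X$ has finite first moment and satisfies a logarithmic Sobolev inequality with constant $1$. Let $f$ be a $1$-Lipschitz map into Euclidean $\mathbb R^k$. For $t>\sqrt{k-1}$,*
$$
P\big(|f(X)-E[f(X)]|\ge t\big)\le\frac{2t\,g_k(t)}{t^2-k+1}.
$$
*Consequently, this probability is at most $CP_k(t)$ for all $k\ge1$ and $t>0$.*

**Proof.** Let $Z=f(X)-E[f(X)]$, and let $\Pi$ be the metric projection onto the centered ball of radius $t$. For a unit vector $\theta$, put
$$
F=\min\{\langle\theta,Z\rangle,\langle\theta,\Pi Z\rangle\}.
$$
This function is $1$-Lipschitz and bounded above, and $E[F]\le0$. For $|Z|>t$ write $u=\langle\theta,Z\rangle/|Z|$. Where $|Z|>t$ and $u>0$, we have $F=tu$ and $|\nabla F|^2\le1-u^2$. Define
$$
\psi(\lambda)=E[e^{\lambda F}],\qquad B(\lambda)=E\big[u_+^2e^{\lambda tu};\ |Z|>t\big],\qquad y(\lambda)=\int_0^\lambda\frac{B(l)}{\psi(l)}\,dl.
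$$
The hypothesis gives $\mathrm{Ent}(e^{\lambda F})\le\frac{\lambda^2}2(\psi-B)$. By the Herbst identity, $\psi\le e^{\lambda^2/2-\lambda y/2}$. Since $B=y'\psi$ and $y\ge0$,
$$
\int_0^\infty\lambda B(\lambda)e^{-\lambda^2/2}d\lambda\le\int_0^\infty(\lambda y)'e^{-\lambda y/2}d\lambda\le2.
$$
Extending the range of integration to $\mathbb R$ shows that $\int_0^\infty\lambda e^{\lambda v-\lambda^2/2}d\lambda\ge\sqrt{2\pi}\,ve^{v^2/2}$. Therefore
$$
\sqrt{2\pi}\,E\big[tu_+^3e^{t^2u^2/2};\ |Z|>t\big]\le2.
$$
Average over $\theta$ and apply (6) with $q(v)=v^3/t^2$. This gives
$$
P(|Z|>t)\,E[Y^2]\le2t\,g_k(t).
$$
Now $E[Y^2]\ge t^2-k+1$, and continuity in $t$ gives the first assertion. The second follows from (3) when $t\ge\sqrt k+1$, and from $P_k(t)\ge c$ otherwise. $\square$

## 4. Example

Both bounds in (1) have the form $Ae^{-\kappa t^2}$. For $0<\kappa<1/2$, the smallest prefactor that is valid under $\mathrm T_1$ is
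$$
A_k(\kappa)=\sup_{t>0}e^{\kappa t^2}Q_k(t).
$$
We compare three approaches to this constant, using the identity
$$
e^{\kappa t^2}g_k(t)=(1-2\kappa)^{-(k-1)/2}\,g_k\big(t\sqrt{1-2\kappa}\big).\tag{15}
$$

**Approach 1: Testing with a Gaussian vector.** Take $\kappa=1/4$. For $t^2\ge1.2k$, relations (3) and (15) bound $e^{t^2/4}P_k(t)$ by $C2^{k/2}/\sqrt k$, and this order is attained at $t^2=2k$. For $t^2<1.2k$, the same quantity is at most $e^{0.3k}\le C2^{k/2}/\sqrt k$. Hence
$$
\sup_{t>0}e^{t^2/4}P_k(t)\asymp2^{k/2}/\sqrt k.\tag{16}
$$
This test leaves room for an improvement of the second bound in (1) by a factor of order $\sqrt k$.

**Approach 2: Testing with the measures of Theorem 1.** Part (a) and (15) give, uniformly in $k$ and $\kappa$,
$$
A_k(\kappa)\asymp(1-2\kappa)^{-(k-1)/2}.\tag{17}
$$
The lower bound is reached at $t^2=k/(1-2\kappa)$. Values $t<\sqrt k$ contribute at most $e^{\kappa k}\le Ce^{\kappa k}g_k(\sqrt k)$, so they do not affect the upper bound.

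For $\kappa=1/4$, use part (b) at $t^2=2k$, together with $g_k(\sqrt k)\to\pi^{-1/2}$. As $k\to\infty$,
$$
\Big(\sqrt{\tfrac2{3e}}-o(1)\Big)2^{k/2}\le A_k(1/4)\le2^{k/2},\qquad\sqrt{\tfrac2{3e}}=0.495\ldots,\tag{18}
$$
where the upper bound is (1).

**Approach 3: Strengthening the hypothesis.** Under a logarithmic Sobolev inequality with constant $1$, Proposition 1 and (16) show that the best prefactor for $\kappa=1/4$ has order $2^{k/2}/\sqrt k$.

**Prefactor Comparisons.** By (17), the optimal replacement for $(1+2/\varepsilon)^k$ in the first bound of (1) has order $(\varepsilon(2-\varepsilon))^{-(k-1)/2}$. The same expression with $k$ in place of $k-1$ already follows from the Gaussian averaging argument of Katselis et al. (2021). Their second bound has the optimal prefactor up to a universal constant in every dimension, and by (18) up to a factor of $2.03$ in all large dimensions. We have not determined the exact asymptotic constant in (18), nor whether the measures above can be modified to satisfy the quadratic transportation inequality with constant one.
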